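# Trading Cycles and a One-Phase Auction for Market Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Garg and Kapoor on approximate equilibria of exchange markets with linear utilities. As in their work, either all valuations are positive or the endowment-valuation graph is strongly connected. Our auction has two operations: it moves money around a top trading cycle, or it raises one price by a factor $1+\epsilon$. For each good, the price rise that crosses a fixed threshold is not passed on to the owners. With this rule no bidding rounds, acyclicity argument or second phase are needed. Every good is sold exactly, and every trader spends within a factor $1+\epsilon$ of her income on goods that are within a factor $1+\epsilon$ of her best. For $n$ traders and $m$ goods, the factor $nm^2+mn^2$ in the Garg–Kapoor bounds on the number of arithmetic operations becomes $nm^2$.

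*Key words:* market equilibrium, linear exchange market, auction algorithm, top trading cycles

*MSC subject classification:* Primary: 91B50; Secondary: 91B26, 68W40

## 1. Introduction

This paper concerns the computation of approximate equilibria in a market where $n$ traders exchange $m$ divisible goods. Every trader brings a bundle to the market and has a linear utility function. The task is to find prices at which each trader can sell what she brought and buy what she likes best, with nothing left over.

The model goes back to Walras, and the general existence theorem is due to Arrow and Debreu [1]. For linear utilities, exact equilibria can be computed in polynomial time by convex programming [12, 16] and by combinatorial methods [6, 8]. The first approximation schemes [5, 13] use repeated maximum-flow computations. Garg and Kapoor [9] replaced these by an ascending auction. Their guarantee is a demanding one, since it holds separately for every trader and every good, however poor the trader or cheap the good.

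Their proof has three parts. The first organizes the bidding in rounds and ranks the traders by means of an acyclic graph. The second adds a further phase of bidding so that every trader spends nearly all of her income. The third bounds the prices. When some valuations vanish, it follows money through successive rounds and modifies the algorithm to stop bids at critical prices.

Other short treatments are known. The textbook account [15, §5.12] covers the basic auction of [9], whose running time is quadratic in $1/\epsilon$. The auction of Garg, Husić and Végh [7] handles all weak gross substitute demands. It is also quadratic in $1/\epsilon$ and, as its authors point out, its aggregate guarantee is weaker than that of [9]. Ghiyasvand and Orlin [11] give a simple algorithm with running time $O((n+m)nm/\epsilon)$. We have not checked how their notion of approximation compares with that of [9], and we do not claim to improve their bound.

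Our proof rests on two observations. First, unspent money and unsold goods can be recorded as old bids, by adding one dummy good and one dummy trader. Let each trader point to her favourite good and each good to an old bidder. Unless a price is due to rise or the auction is over, these pointers contain a cycle, and trading along it removes an old bid. This bounds the work per price rise.

Second, once the price of a good passes a threshold $P$, we credit its owners with only a fraction $1/(1+\epsilon)$ of that price. Such a good collects at least as much money as it pays out. The unspent money in the market is therefore bounded at all times, and it vanishes before all prices can pass $P$. So the auction can simply run until no trader has any money left.

For $0<\epsilon\le1$, and in the notation of Section 2, the algorithm takes

$$O\Big(nm^2\Big(1+\frac1\epsilon\log\frac{v_{max}}{v_{min}}\Big)\Big)$$

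arithmetic operations when all valuations are positive, and

$$O\Big(\frac1\epsilon\, nm^2\min(n,m)\log\frac{2m\,v_{max}a_{max}}{v_{min}a_{min}}\Big)$$

when the endowment-valuation graph is strongly connected. These bounds imply Theorems 7.1 and 7.2 of [9]. (The additive 1 is implicit there, as the case $v_{max}=v_{min}$ shows.) The proof uses no outside result, not even the existence of an equilibrium.

Several ingredients are borrowed. From [9] come the two price levels for bids, the charging of work to the disappearance of old bids, and the comparison of prices along paths of the endowment-valuation graph. Keeping bids fixed in money when a price rises is as in [4]. The pointing rule is Gale's top trading cycles [14]. Reallocation along paths and cycles has been used in market auctions [2, 10] and for stable allocations [3]. We have not seen the threshold rule elsewhere.

Section 2 defines the model. Section 3 presents the auction and bounds its work per price rise. Section 4 bounds the prices and proves the two main theorems. Section 5 derives weaker guarantees for arbitrary markets, and Section 6 concludes.

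## 2. Market Model

Trader $i\in\{1,\dots,n\}$ owns $a_{ij}\ge0$ units of good $j\in\{1,\dots,m\}$ and values it at $v_{ij}\ge0$ per unit. The supply of good $j$ is $a_j=\sum_i a_{ij}>0$. Put $a=\sum_j a_j$, $a_{max}=\max_j a_j$ and $v_{max}=\max_{i,j}v_{ij}$. Let $a_{min}$ and $v_{min}$ be the smallest *positive* $a_{ij}$ and $v_{ij}$. At prices $p$, the income of trader $i$ is $w_i=\sum_j a_{ij}p_j$. The largest and smallest prices are written $p_{max}$ and $p_{min}$.

Fix $0<\epsilon\le1$. Prices $p>0$ and an allocation $x\ge0$ form a *$(1+\epsilon)$-approximate market equilibrium* if

$$\forall j:\quad \sum_i x_{ij}=a_j, \tag{1}$$

$$\forall i:\quad \frac{w_i}{1+\epsilon}\le\sum_j p_jx_{ij}\le(1+\epsilon)w_i, \tag{2}$$

$$\forall i,j,k:\quad x_{ij}>0\ \Rightarrow\ \frac{v_{ij}}{p_j}\ge\frac{v_{ik}}{(1+\epsilon)p_k}. \tag{3}$$

These conditions imply the defining conditions (5)–(7) of [9], which allow a fraction of each good to remain unsold and have $1-\epsilon$ in place of $1/(1+\epsilon)$ in (2).

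The *endowment-valuation graph* has the traders and goods as vertices. It has an arc from good $j$ to trader $i$ when $a_{ij}>0$, and an arc from trader $i$ to good $k$ when $v_{ik}>0$. As in [9], time is measured in arithmetic operations and comparisons.

## 3. An Auction Algorithm Based on Trading Cycles

Prices start at 1 and rise by factors of $1+\epsilon$. The algorithm has a parameter $P\ge1$. The owners of a good with price $t$ are credited, per unit, with

$$q(t)=\begin{cases}t&\text{if } t\le P,\\ t/(1+\epsilon)&\text{if } t>P.\end{cases}$$

The *budget* of trader $i$ is $b_i=\sum_j a_{ij}\,q(p_j)$, so $w_i/(1+\epsilon)\le b_i\le w_i$. Budgets never fall, because $q((1+\epsilon)t)\ge t\ge q(t)$.

All bids are amounts of money. Trader $i$ has a *new bid* $h_{ij}$ on good $j$, placed at the current price, and an *old bid* $y_{ij}$, placed at the previous price. Write

$$f_{ij}=y_{ij}+h_{ij},\qquad f_j=\sum_i f_{ij}.$$

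We add a dummy good 0 and a dummy trader 0. The entry $y_{i0}$ is the unspent budget of trader $i$, the entry $y_{0j}$ is the part of the value $a_jp_j$ not yet covered by bids, and $y_{00}=0$. The *total surplus* is $r=\sum_i y_{i0}$. Sums and quantifiers exclude the dummies unless stated otherwise.

The bids determine the allocation

$$x_{ij}=\begin{cases}a_jf_{ij}/f_j&\text{if } p_j>1,\\ f_{ij}&\text{if } p_j=1.\end{cases} \tag{4}$$

The algorithm is shown in Figure 1.

```
algorithm auction(P)
    for all j: p_j = 1;  y_0j = a_j
    for all i: y_i0 = b_i
    all other y_ij and h_ij are 0
    while r > 0 do
        if some good j ≥ 1 has y_ij = 0 for all i = 0,...,n
            then raise(j)
            else trade
    return p and the allocation (4)

procedure raise(j)
    for all i ≥ 1:
        y_ij = h_ij;  h_ij = 0
        y_i0 = y_i0 + a_ij ( q((1+ε)p_j) − q(p_j) )
    y_0j = ε a_j p_j
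    p_j = (1+ε) p_j

procedure trade
    trader 0 points to good 0
    each trader i ≥ 1 points to a good j ≥ 1 maximizing v_ij / p_j
    each good j ≥ 0 points to a trader k ≥ 0 with y_kj > 0
    follow the pointers until they close a cycle
    δ = min { y_kj : (good j → trader k) is on the cycle }
    for each (good j → trader k) on the cycle:      y_kj = y_kj − δ
    for each (trader i ≥ 1 → good j) on the cycle:  h_ij = h_ij + δ
```

*Figure 1: The auction.*

When `trade` is called, every vertex has somewhere to point: good 0 because $r>0$, and the other goods because none of them qualifies for `raise`. Hence a cycle exists. Both procedures keep all entries nonnegative.

**LEMMA 3.1** *Initially and after every call, the following hold for all traders $i$ and goods $j,k$:*

$$y_{i0}+\sum_l f_{il}=b_i,\qquad y_{0j}+f_j=a_jp_j, \tag{5}$$

$$p_j>1\ \Rightarrow\ f_j\ge\frac{a_jp_j}{1+\epsilon}, \tag{6}$$

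$$f_{ij}>0\ \Rightarrow\ \frac{v_{ij}}{p_j}\ge\frac{v_{ik}}{(1+\epsilon)p_k}. \tag{7}$$

PROOF. The equations (5) hold initially. In `trade`, each real trader and each real good on the cycle loses $\delta$ from one $y$-entry and gains $\delta$ in one $h$-entry. The procedure `raise` leaves every $f_{ij}$ unchanged and adds the increases of $b_i$ and $a_jp_j$ to $y_{i0}$ and $y_{0j}$. So (5) is preserved.

Just after `raise`$(j)$ we have $y_{0j}=\epsilon a_jp_j/(1+\epsilon)$ in terms of the new price. This entry does not increase until the next `raise`$(j)$. With (5), this gives (6).

If $f_{ij}>0$, then trader $i$ pointed to $j$ at a time when its price was $p_j$ or $p_j/(1+\epsilon)$. The price of $k$ was then at most its present value $p_k$. This gives (7). □

**LEMMA 3.2** *The allocation (4) always satisfies (3) and*

$$b_i-y_{i0}\le\sum_j p_jx_{ij}\le(1+\epsilon)w_i .$$

*No good is oversold, and good $j$ is sold exactly if $p_j>1$ or $y_{0j}=0$.*

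PROOF. By (5) and (6), the allocation is well defined and $f_{ij}\le p_jx_{ij}\le(1+\epsilon)f_{ij}$. So (7) gives (3). Summing over $j$ and using (5) and $b_i\le w_i$ gives the displayed bounds. Finally, $\sum_i x_{ij}$ equals $a_j$ if $p_j>1$, and equals $a_j-y_{0j}$ if $p_j=1$. □

### 3.1 Analysis

**LEMMA 3.3** *A run with at most $N$ calls to* `raise` *is finite and takes $O(nm(N+1))$ time.*

PROOF. At the start, $y$ has at most $n+m$ positive entries. A call to `raise` creates at most $2n+1$ more. A call to `trade` creates none and removes at least one. Hence there are at most $n+m+(2n+1)N$ calls to `trade`.

We store a favourite good for each trader, a list of the positive $y$-entries for each good $j\ge0$, and the set of goods whose list is empty. These are rebuilt in $O(nm)$ time at the start and after each `raise`. Each good points to the head of its list. The walk in `trade` alternates between traders and goods, so it closes a cycle within $O(\min(n,m))$ steps, and the updates take the same time. The total is

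$$O\big(nm(N+1)+(n+m+nN)\min(n,m)\big)=O(nm(N+1)). \qquad\square$$

## 4. Bounding $p_{max}$

It remains to bound the prices and to show that every good is sold. The threshold does both, through the following lemma.

**LEMMA 4.1** *At all times:*

*(a) $r\le aP$;*

*(b) if $r>0$, then $p_{min}\le P$;*

*(c) if $r=0$ and $p_{max}\le P$, then $y_{0j}=0$ for every good $j$.*

PROOF. Summing the first equation of (5) over the traders gives

$$r=\sum_j\big(a_j\,q(p_j)-f_j\big).$$

If $p_j>P$, the $j$th term is at most 0, by (6). If $p_j\le P$, it equals $y_{0j}$, which lies between 0 and $aP\cdot(a_j/a)$. All three claims follow. □

Call $R\ge1$ a *spread bound* for the market if, throughout every run of the auction,

$$p_{max}\le R\,\max\{p_{min},\,r/a\}. \tag{8}$$

**LEMMA 4.2** *If $R$ is a spread bound, then* `auction`$(R)$ *returns a $(1+\epsilon)$-approximate market equilibrium in $O(nm^2(1+\log_{1+\epsilon}R))$ time.*

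PROOF. Here $P=R$. Whenever `raise` is called we have $r>0$, so Lemma 4.1(a), (b) and (8) give $p_{max}\le R^2$. No price therefore exceeds $(1+\epsilon)R^2$, and there are at most $m(1+2\log_{1+\epsilon}R)$ calls to `raise`. Lemma 3.3 gives termination and the time bound.

At the end $r=0$. Since $b_i\ge w_i/(1+\epsilon)$, Lemma 3.2 gives (2) and (3). If $p_{max}\le R$, then every $y_{0j}$ is 0 by Lemma 4.1(c). If $p_{max}>R$, then $p_{min}>1$ by (8). In both cases Lemma 3.2 gives (1). □

We now find a spread bound in each of the two cases. Put $U=(1+\epsilon)v_{max}/v_{min}$. By (7),

$$f_{ij}>0\ \text{ and }\ v_{ik}>0\quad\Rightarrow\quad p_j\le U p_k. \tag{9}$$

### 4.1 Case 1: All valuations are positive

**LEMMA 4.3** *If $v_{ij}>0$ for all $i,j$, then $U$ is a spread bound.*

PROOF. If $p_{max}=1$, then (8) is clear. Otherwise, by (6), some trader has a positive bid on a most expensive good $j$. Apply (9) with $k$ a cheapest good. □

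Lemma 4.2 now gives the first main result.

**THEOREM 4.1** *Let $0<\epsilon\le1$ and suppose all valuations are positive. Then* `auction`$(U)$ *computes a $(1+\epsilon)$-approximate market equilibrium in time*

$$O\Big(nm^2\Big(1+\frac1\epsilon\log\frac{v_{max}}{v_{min}}\Big)\Big).$$

### 4.2 Case 2: The endowment-valuation graph is strongly connected

Put $C=6\,a\,v_{max}/(a_{min}v_{min})$ and $d=\min(n,m)$.

**LEMMA 4.4** *If the endowment-valuation graph is strongly connected, then $C^d$ is a spread bound.*

PROOF. Suppose trader $i$ owns some of good $j$ and values good $k$. By (9), she bids only on goods of price at most $Up_k$. By (5), her bid on any good $l$ is at most $a_lp_l$. Hence

$$\frac{a_{min}\,p_j}{1+\epsilon}\ \le\ b_i\ =\ y_{i0}+\sum_l f_{il}\ \le\ r+aUp_k .$$

Write $\pi_l=\max\{p_l,\,r/a\}$. Since $(1+\epsilon)(1+U)\le 6v_{max}/v_{min}$, the display gives $p_j\le C\pi_k$. Also $r/a\le\pi_k$ and $C\ge1$, so $\pi_j\le C\pi_k$.

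A shortest path from a most expensive good to a cheapest good consists of at most $d$ such steps $j\to i\to k$. Multiplying the inequalities along it gives (8) with $R=C^d$. □

Since $a\le m\,a_{max}$, Lemma 4.2 gives the second main result.

**THEOREM 4.2** *Let $0<\epsilon\le1$ and suppose the endowment-valuation graph is strongly connected. Then* `auction`$(C^d)$ *computes a $(1+\epsilon)$-approximate market equilibrium in time*

$$O\Big(\frac1\epsilon\,nm^2\min(n,m)\log\frac{2m\,v_{max}a_{max}}{v_{min}a_{min}}\Big).$$

## 5. Relaxed Clearing Models

Garg and Kapoor also prove two weaker guarantees that need no assumption on the valuations [9, Lemma 5.8 and §7.3.1]. Both follow from the same auction with $P=\infty$, stopped early.

**THEOREM 5.1** *Let $0<\epsilon\le1$ and consider any market.*

*(a) Run* `auction`$(\infty)$*, stopping early if all prices exceed 1. If the run ends, with largest price $p_{max}$, then it takes $O(nm^2(1+\frac1\epsilon\log p_{max}))$ time. Its output satisfies (1), (3) and the upper bound in (2).*

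*(b) Choose units so that every $a_j=1$. Run* `auction`$(\infty)$*, stopping early if some price is at least $m/\epsilon$. The run ends in $O(\frac1\epsilon nm^2\log\frac{2m}\epsilon)$ time. Its output satisfies (3), the upper bound in (2), and*

$$\sum_j p_j\Big|a_j-\sum_i x_{ij}\Big|\le\epsilon\sum_j a_jp_j .$$

PROOF. There are at most $m\log_{1+\epsilon}p_{max}$ calls to `raise`, and in (b) we always have $p_{max}\le(1+\epsilon)m/\epsilon$. So Lemma 3.3 gives the time bounds. Lemma 3.2 gives (3) and the upper bound in (2).

If the run ends with $r=0$, then (1) holds by Lemmas 4.1(c) and 3.2. If it stops early in (a), then (1) holds by Lemma 3.2. If it stops early in (b), only goods of price 1 can be partly unsold. The unsold value is then at most $m\le\epsilon p_{max}\le\epsilon\sum_j a_jp_j$. □

## 6. Conclusions

For linear markets with positive valuations or a strongly connected endowment-valuation graph, one ascending auction gives the guarantee of [9] for every trader and every good. The work between price rises is bounded by counting old bids. The prices are bounded by withholding one price rise per good from its owners.

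The simplification has a cost in decentralization: the auctioneer must follow cycles and announce a threshold computed from the data. It would be interesting to know whether the threshold rule also gives a trader-by-trader guarantee for the gross substitute demands of [7].
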